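# GENERALIZED NETWORKS ARE WITHIN A FACTOR OF THREE OF ORDINARY NETWORKS IN EVERY $\ell_p$ NORM

Claude

*Autonomous unpublished manuscript*

Let $A$ have full row rank and at most two nonzero elements in each column. Call such a matrix ordinary if the two elements of a column are always equal in magnitude. For each $1\le p\le\infty$, we show that scaling the rows of $Ax=b$ and splitting the columns gives an ordinary system whose least solution in the $p$-norm has the same norm up to a factor of 3, for all $b$ at once. The same factor holds for the polyhedron $A^Ty\le c$ when it is nonempty and bounded. Among row scalings, 3 is best possible for this polyhedron and for $p=1$ and $p=\infty$. Two consequences, for flows unrestricted in sign, are a cut condition for networks with gains that is accurate within a factor of 3, and a linear routing rule that is within a logarithmic factor of optimal.

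---

Let $A\in\mathbb R^{m\times n}$ have full row rank and one or two nonzero elements in every column. We study three problems with this matrix.

**Problem P.** Minimize $c^Tx$ subject to $Ax=b$, $x\ge0$.

**Problem D.** Maximize $b^Ty$ subject to $A^Ty\le c$.

**Problem N$_p$.** Minimize $\|x\|_p$ subject to $Ax=b$.

The first two include the generalized transshipment problem and its dual. In the third, each edge may be used in either direction. The case $p=1$ minimizes cost and the case $p=\infty$ minimizes congestion, with costs or capacities absorbed into the columns.

Adler and Cosares (1991) solved the generalized transshipment problem in strongly polynomial time when $b\ge0$ or $b\le0$. Their tools were the extreme values $y_i^{\max}$ and $y_i^{\min}$ of the dual variables, and a formula that superposes flows for the demands $\pm e_i$. They also recalled a case in which the signs of $b$ do not matter: the rows and columns can sometimes be scaled so that all the gains disappear. This requires every cycle that avoids the root to have unit gain.

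We ask how close to an ordinary network one can get by scaling when the gains are arbitrary. One would expect the error to grow with the gains, or to accumulate along paths. It does neither. The error is at most a factor of 3, and for **D** and **N$_1$** the right scaling is by the very numbers $y_i^{\max}-y_i^{\min}$ that Adler and Cosares compute. Other norms call for a different scaling, which we obtain from a convex-concave game. To our knowledge, a constant bound was previously known only for $p=2$.

Section 1 reviews earlier work. Section 2 proves the factor of 3, derives the cut condition, and shows that the constant is sharp. Section 3 bounds the cost of superposition and shows that the results break down with three nonzero elements per column.

## 1. PRELIMINARIES

### 1.1. Notation

Rows are indexed by $i,j$ and columns by $k$. The $k$th column of $A$ is $A_{*k}$, the $i$th unit vector is $e_i$, and $1_S$ is the indicator vector of a set $S$. For rational $A$, $L$ is its encoding length. Throughout, $1/p+1/q=1$, and $\|M\|_p$ is the operator norm of a matrix $M$ on $\ell_p$. By duality, the value of **N$_p$** is

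$$\mathrm{opt}_p(A,b)=\max\{b^Ty:\ \|A^Ty\|_q\le1\}.\tag{1}$$

### 1.2. Generalized and Ordinary Networks

A matrix is *two-sparse* if each column has at most two nonzero elements. We view a column as an edge between its two rows, or between its only row and a root node 0. A two-sparse matrix is a *generalized network matrix* if two nonzero elements in a column always have opposite signs. It is *ordinary* if they always have equal magnitudes. A matrix with both properties is an *ordinary network matrix*: the incidence matrix of a graph, with weighted columns and without the row of the root.

Exact scaling to an ordinary network goes back to Charnes and Raike (1966) and Glover and Klingman (1973). Combinatorial algorithms for generalized flows also rescale the nodes, but with labels that depend on the demands and on the current flow (Goldberg, Plotkin and Tardos 1991, Végh 2017).

The closest result to ours concerns $p=2$. Boman et al. (2005) show that, for two-sparse $A$, some positive diagonal $D$ makes $DAA^TD$ diagonally dominant. It then equals $BB^T$ for an ordinary $B$, so in the Euclidean norm the gains can be removed without loss. Daitch and Spielman (2008) base an interior point method on such a scaling. Jiang et al. (2025) obtain a faster method by dividing the edges among many subgraphs, each with its own scaling under which the gains are close to 1.

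Problem **P** is now solvable in strongly polynomial time for all two-sparse $A$ (Dadush et al. 2024). Our subject is its structure, and we do not improve these running times.

### 1.3. The Bounding Box

Let $Y=\{y:A^Ty\le c\}$, and let $y_i^{\max}$ and $y_i^{\min}$ be the extreme values of $y_i$ on $Y$. The following is due to Megiddo (1983) and to Adler and Cosares (1991, proof of Lemma 1).

**Proposition 1.** *If $A$ is two-sparse and $Y$ is nonempty and bounded, then $y^{\max}$, $y^{\min}$, and optimal solutions $x^i_\pm$ of **P** for $b=\pm e_i$ can be found in strongly polynomial time.*

In program analysis, polyhedra defined by ordinary matrices are called octagons (Miné 2006). They are a cheaper alternative to general systems with two variables per inequality (Simon, King and Howe 2010). Theorem 1 bounds what is lost by using them in suitable units.

### 1.4. Other Tools

We need two facts about ordinary networks. The first is due to Gale (1957).

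**Proposition 2.** *Let $B$ be an ordinary network matrix. Then $Bx=d$ has a solution with $\|x\|_\infty\le1$ if and only if $|d^T1_S|\le\|B^T1_S\|_1$ for every set $S$ of rows.*

The second is the standard oblivious routing consequence of the tree embeddings of Fakcharoenphol, Rao and Talwar (2004). One routes the demand in a random tree, replaces tree edges by shortest paths, and takes the expectation.

**Proposition 3.** *There is a function $\rho(m)=O(\log m)$ with the following property. For every ordinary network matrix $B$ with $m$ rows, of any rank, there is a matrix $R$ with $BRB=B$ and $\|RB\|_1\le\rho(m)$.*

We use the minimax theorem for a continuous convex-concave function on two convex sets, one of them compact (Sion 1958).

We also use the ellipsoid method in the following form (Grötschel, Lovász and Schrijver 1988, Section 4.3, applied to a truncated epigraph). Suppose that a convex function on a rational box or simplex is bounded in magnitude by $M$ and can be evaluated to any precision in polynomial time. Then it can be minimized to within $\eta$ in time polynomial in the input length, $\log M$ and $\log(1/\eta)$.

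## 2. REMOVING THE GAINS

Let $\mu\in\mathbb R^m$ be positive and let $D=\operatorname{diag}(\mu)$. Write

$$(DA)_{*k}=\alpha_k\sigma e_i+\beta_k\tau e_j,\qquad \alpha_k\ge\beta_k\ge0,\quad \sigma,\tau\in\{-1,1\},$$

where $i,j,\sigma,\tau$ depend on $k$, and $\beta_k=0$ for an edge to the root. Put $\delta_k=\alpha_k-\beta_k$ and define

$$G_{*k}=\beta_k(\sigma e_i+\tau e_j),\qquad \Lambda_{*k}=\delta_k\sigma e_i .$$

Then $DA=G+\Lambda$. Each edge has been split into an edge without gain and an edge to the root. The matrix $[G,\Lambda]$ is ordinary, and it is an ordinary network matrix if $A$ is a generalized network matrix. The task is to choose $\mu$ so that little is lost by using the two parts independently.

### 2.1. The Dual Polytope

Suppose that $Y$ is nonempty and bounded. Variables that are constant on $Y$ can be substituted out, so assume $y^{\min}_i<y^{\max}_i$ for all $i$. Set

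$$\mu=\tfrac12(y^{\max}-y^{\min}),\qquad y^0=\tfrac12(y^{\max}+y^{\min}),\qquad \bar c=c-A^Ty^0 .$$

The substitution $y=y^0+Dz$ turns $Y$ into $Z=\{z:(DA)^Tz\le\bar c\}$, whose bounding box is $[-1,1]^m$.

**Lemma 1.** *For every column $k$, $\delta_k\le\bar c_k$.*

**Proof.** Some $z\in Z$ has $\sigma z_i=1$. This point has $\tau z_j\ge-1$, so $\bar c_k\ge\alpha_k-\beta_k$. ∎

Consider the ordinary system

$$Q=\{z:\ G^Tz\le\bar c+\delta,\ \ \|z\|_\infty\le1\}.$$

On the box we have $|(\Lambda^Tz)_k|\le\delta_k$, so $Z\subseteq Q$. Conversely, if $z\in Q$, then $(DA)^Tz\le\bar c+2\delta\le3\bar c$. Hence $Q\subseteq3Z$.

Now fix $b$. The dual of maximizing $(Db)^Tz$ over $Q$ is

$$\text{Minimize }\ (\bar c+\delta)^T\xi+\|Db-G\xi\|_1\quad\text{subject to }\ \xi\ge0.\tag{2}$$

Since $Q\subseteq 3Z$, its value is at most three times the value of **P** with costs $\bar c$. Let $\xi$ solve (2) and put $d=b-A\xi$. We repair this imbalance by the formula of Adler and Cosares:

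$$x=\xi+\sum_i\max(d_i,0)\,x^i_++\sum_i\max(-d_i,0)\,x^i_- .$$

Then $Ax=b$ and $x\ge0$. Since $\bar c^Tx^i_\pm=\mu_i$,

$$\bar c^Tx=\bar c^T\xi+\|Db-G\xi-\Lambda\xi\|_1\le(\bar c+\delta)^T\xi+\|Db-G\xi\|_1 .$$

This establishes our first result.

**Theorem 1.** *Let $A$ be two-sparse, and let $Y$ be nonempty and bounded with no constant coordinate. Then $Z\subseteq Q\subseteq3Z$. For every $b$, an optimal solution of (2) yields a feasible solution of **P** whose reduced cost $\bar c^Tx$ is at most three times the least reduced cost.*

The reduced cost is nonnegative and differs from $c^Tx$ by the constant $b^Ty^0$. For a generalized network, (2) is an ordinary transshipment problem, and $y^{\max}$ and $y^{\min}$ solve **D** for $b\ge0$ and $b\le0$. Thus the two one-signed cases supply an ordinary model for all demands of mixed sign.

### 2.2. All Norms

For $q<\infty$, the next inequality takes the place of Lemma 1. Let $E$ be the set of columns with two nonzero elements.

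**Lemma 2.** *For $1\le q<\infty$ there is a positive $\mu$ such that, for all $z$,*

$$\sum_{k\in E}\delta_k^q\,|z_iz_j|^{q/2}\le\|(DA)^Tz\|_q^q .\tag{3}$$

**Proof.** The left side is symmetric in the two ends of each column, so we may fix their order $i,j$ independently of $\mu$. Write $\mu_i=\exp w_i$, and define

$$r_k(w)=\log|a_{ik}/a_{jk}|+w_i-w_j,\qquad \psi(r)=2\sinh(|r|/2).$$

Then $\psi(r_k(w))=\delta_k/\sqrt{\alpha_k\beta_k}$. For $\pi$ in the unit simplex of $\mathbb R^m$, put $s_k=|a_{ik}|\pi_i^{1/q}$ and $t_k=|a_{jk}|\pi_j^{1/q}$, and let

$$\Phi(w,\pi)=\sum_{k\in E}\Big[\psi(r_k(w))^q\,(s_kt_k)^{q/2}-|s_k-t_k|^q\Big].$$

The function $\Phi$ is convex in $w$, because $\psi$ is convex and nonnegative. It is also concave in $\pi$. Indeed, $(s_kt_k)^{q/2}$ is a positive multiple of $\sqrt{\pi_i\pi_j}$. The term $|s_k-t_k|^q$ is homogeneous of degree one in $\pi$, and it is subadditive because

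$$\big|\,\|(s,s')\|_q-\|(t,t')\|_q\big|^q\le|s-t|^q+|s'-t'|^q.$$

It is therefore convex.

Let $\Gamma$ be a positive integer bounding all the numbers $\big|\log|a_{ik}/a_{jk}|\big|$, and let $W=[0,m\Gamma]^m$. We claim that $\min_{w\in W}\Phi(w,\pi)\le0$ for each $\pi$. By continuity we may assume that $\pi>0$. The choice $w_i=(\log\pi_i)/q$ gives $r_k=\log(s_k/t_k)$, and every summand vanishes.

To move this $w$ into $W$, sort its coordinates. If two consecutive values differ by more than $\Gamma$, lower all coordinates above the gap until the gap equals $\Gamma$. For an edge across the gap, $r_k$ moves toward zero without passing it. The other $r_k$ are unchanged, so $\Phi$ does not increase. After treating every gap, subtract the least coordinate from all coordinates. This proves the claim.

By the minimax theorem, one $w\in W$ satisfies $\Phi(w,\pi)\le0$ for all $\pi$. Given $z\ne0$, put $y=Dz$ and $\pi_i=|y_i|^q/\|y\|_q^q$. Multiplying $\Phi(w,\pi)\le0$ by $\|y\|_q^q$ gives

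$$\sum_{k\in E}\delta_k^q|z_iz_j|^{q/2}\le\sum_{k\in E}\big|\,|a_{ik}y_i|-|a_{jk}y_j|\,\big|^q\le\|A^Ty\|_q^q .\qquad∎$$

Inequality (3) is of Hardy type. Substitutions like $y=Dz$, and convexity in $|y|^q$, are familiar in the study of such inequalities (Frank and Seiringer 2008, Brasco and Franzina 2014). Here the weights on the left depend on the scaling itself, which is why the game is needed.

Define the ordinary matrix

$$B=\big[\,(3/2)^{1/p}\,G,\ \ 3^{1/p}\,\Lambda\,\big].$$

**Lemma 3.** *For $1\le q\le\infty$ there is a positive $\mu$ such that, for all $z$,*

$$\|(DA)^Tz\|_q\le\|B^Tz\|_q\le3\,\|(DA)^Tz\|_q .\tag{4}$$

**Proof.** Put $g=G^Tz$, $\lambda=\Lambda^Tz$ and $f=g+\lambda=(DA)^Tz$.

First let $q<\infty$, and take $\mu$ from Lemma 2. The two parts of column $k$ contribute

$$T_k=(3/2)^{q-1}|g_k|^q+3^{q-1}|\lambda_k|^q$$

to $\|B^Tz\|_q^q$. Since $f_k=\frac23(\frac32g_k)+\frac13(3\lambda_k)$, convexity gives $|f_k|^q\le T_k$. This proves the left inequality.

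If $g_k\lambda_k\ge0$, then $|g_k|+|\lambda_k|=|f_k|$, so $T_k\le3^{q-1}|f_k|^q$. If $g_k\lambda_k<0$, then $k\in E$ and $\sigma z_i(\sigma z_i+\tau z_j)<0$. Hence $|z_j|>|z_i|$, and $|\lambda_k|\le\delta_k|z_iz_j|^{1/2}$. Using $|g_k|^q\le2^{q-1}(|f_k|^q+|\lambda_k|^q)$, we get

$$T_k\le3^{q-1}\big(|f_k|^q+2\delta_k^q|z_iz_j|^{q/2}\big).$$

Summing and applying (3) gives $\sum_kT_k\le3^q\|f\|_q^q$.

For $q=\infty$, take the scaling of Section 2.1 for the polytope $\|A^Ty\|_\infty\le1$. Here $y^0=0$, so Lemma 1 gives $\delta_k\le1$. Also $\|z\|_\infty\le\|f\|_\infty$. It follows that $\|\lambda\|_\infty\le\|f\|_\infty$ and $\|g\|_\infty\le2\|f\|_\infty$, which is the right inequality. The left one follows from the same convex combination as before. ∎

The scaling can be computed when $A$ is rational. For $q=\infty$, Proposition 1 applies. For a fixed rational $q$, take $\Gamma=O(L)$. On a neighborhood of $W$, both $|\Phi|$ and its Lipschitz constant in $w$ are at most $2^{\mathrm{poly}(L)}$. The ellipsoid method evaluates the convex function $w\mapsto\max_\pi\Phi(w,\pi)$ to any precision, and a second application minimizes it. After rounding, we have a rational $\mu$ for which (3) holds with an added term $\eta\|Dz\|_q^q$ on the right. The time is polynomial in $L$ and $\log(1/\eta)$.

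Since $A$ has full row rank, Cramer's rule gives $\|y\|_q\le2^{\mathrm{poly}(L)}\|A^Ty\|_q$. With $\eta=\varepsilon2^{-\mathrm{poly}(L)}$, the right side of (3) therefore grows by a factor of at most $1+\varepsilon/2$. The proof of Lemma 3 then gives a constant of at most $3+\varepsilon$. Passing to dual norms by (1), we arrive at the main theorem.

**Theorem 2.** *Let $A$ be two-sparse with full row rank, and let $1\le p\le\infty$. There are a positive diagonal matrix $D$ and an ordinary matrix $B$ with $m$ rows and $2n$ columns, depending only on $A$ and $p$, such that*

$$\mathrm{opt}_p(B,Db)\le\mathrm{opt}_p(A,b)\le3\,\mathrm{opt}_p(B,Db)\qquad\text{for all }b.\tag{5}$$

*If $A$ is a generalized network matrix, then $B$ is an ordinary network matrix.*

*For rational $A$ and $p=1$, $D$ can be found in strongly polynomial time. For rational $A$ and fixed $p>1$, rational or infinite, a scaling with constant $3+\varepsilon$ can be found in time polynomial in $L$ and $\log(1/\varepsilon)$.*

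With gains, a certificate of infeasibility generally consists of real node prices that depend on $b$. The case $p=\infty$ shows that one price vector, restricted to sets of nodes, is nearly enough for all $b$.

**Corollary.** *Let $A$ be a generalized network matrix with full row rank, and let $u>0$ be a vector of capacities. There is a positive $\mu$ such that, for every $b$, the cut condition*

$$\Big|\sum_{i\in S}\mu_ib_i\Big|\le\sum_ku_k\Big|\sum_{i\in S}\mu_ia_{ik}\Big|\qquad\text{for all }S\subseteq\{1,\dots,m\}$$

*is necessary for $Ax=b$ to have a solution with $|x|\le u$, and sufficient for it to have one with $|x|\le3u$.*

**Proof.** Necessity follows by combining the equations in $S$ with the weights $\mu_i$. For sufficiency, scale the columns so that all $u_k=1$, and apply Theorem 2 with $p=\infty$. Then $B=[G,\Lambda]$. We have

$$\|G^T1_S\|_1+\|\Lambda^T1_S\|_1=\|(DA)^T1_S\|_1,\tag{6}$$

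because column $k$ contributes $\alpha_k$, $\beta_k$, $\delta_k$ or $0$ to each side according as $S$ contains only $i$, only $j$, both or neither. By Proposition 2, the cut condition says exactly that $\mathrm{opt}_\infty(B,Db)\le1$. Now use (5). ∎

One-way capacities $0\le x\le2u$ can be treated by replacing $b$ with $b-Au$. The factor of 3 is then measured from the midpoint of each capacity interval.

### 2.3. The Constant Cannot Be Lowered

We allow any positive diagonal $D$ and any ordinary $B$ with $m$ rows, however many columns it has. The next lemma is a signed form of a familiar property of difference constraints (see Murota 2003).

**Lemma 4.** *Let $Q$ be a polyhedron defined by an ordinary matrix, let $z,z'\in Q$, and let $t\ge0$. Move each coordinate of $z$ toward the same coordinate of $z'$ by $t$, stopping if it arrives. The resulting point $\hat z$ is in $Q$.*

**Proof.** Bounds on one variable are clearly preserved. After scaling the constraint and changing signs of variables, any other constraint reads $z_i+z_j\le h$. If $\hat z_i>z'_i$, then $\hat z_i=z_i-t$, while $\hat z_j\le z_j+t$. So the constraint holds. The case $\hat z_j>z'_j$ is symmetric. Otherwise $\hat z_i+\hat z_j\le z'_i+z'_j\le h$. ∎

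Our example is a single cycle. Let $m\ge3$, $0<\gamma<1$ and $(A^Ty)_k=y_k-\gamma y_{k-1}$, with indices modulo $m$. The solution of $A^Ty=f$ is

$$y_l=\frac1{1-\gamma^m}\sum_{h=0}^{m-1}\gamma^hf_{l-h}.\tag{7}$$

Fix any positive $\mu$.

*The polytope, and $p=1$.* Let $Z=\{z:\|(DA)^Tz\|_\infty\le1\}$. Suppose that $Z\subseteq Q\subseteq v+KZ$, where $Q$ is defined by an ordinary matrix and $v$ is any vector. Choose $k$ with $\mu_{k-1}\le\mu_k$. Define $y$ and $y'$ by $A^Ty=2e_k-\mathbf 1$ and $A^Ty'=\mathbf 1$. By (7), every coordinate of $y'-y$ is at least

$$d=\frac2{1-\gamma}-\frac2{1-\gamma^m}.$$

Apply Lemma 4 to $D^{-1}y$ and $D^{-1}y'$ with $t=d/\mu_k$. This raises $y_k$ by $d$ and raises $y_{k-1}$ by at most $d$. So $Q$ contains a point at which $((DA)^Tz)_k\ge1+(1-\gamma)d$. Starting from $-y$ and $-y'$ gives the negative of this point. The same linear function has width $2K$ on $v+KZ$, and therefore

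$$K\ge3-\frac{2(1-\gamma)}{1-\gamma^m}.\tag{8}$$

If (4) holds for $q=\infty$ with constant $K$, then $Q=\{z:\|B^Tz\|_\infty\le K\}$ lies between $Z$ and $KZ$. So (8) applies to this constant too.

*The case $p=\infty$.* Suppose that (4) holds for $q=1$ with constant $K$. For $z\ge0$, let $S_\theta=\{i:z_i>\theta\}$. Every ordinary matrix satisfies $\|B^Tz\|_1=\int_0^\infty\|B^T1_{S_\theta}\|_1\,d\theta$, as one checks column by column. Use this for both $B$ and $[G,\Lambda]$, together with (4) and (6), to obtain

$$K\|(DA)^Tz\|_1\ge\|B^Tz\|_1\ge\|G^Tz\|_1+\|\Lambda^Tz\|_1 .\tag{9}$$

We have $\beta_l/\alpha_l\le\gamma\mu_{l-1}/\mu_l$, so $\prod_l\beta_l/\alpha_l\le\gamma^m$. Hence $\sum_l(1-\beta_l/\alpha_l)\ge1-\gamma^m$. Let $k$ index the smallest term of this sum. Define $y$ by $A^Ty=e_k$, and let $z=D^{-1}y$. By (7), every $y_l$ is at least $\gamma^m/(1-\gamma^m)$.

The left side of (9) is now $K$. Column $k$ contributes at least 1 to the right side. For $l\ne k$, the numbers $(G^Tz)_l$ and $(\Lambda^Tz)_l$ cancel, and each has magnitude $(1-\beta_l/\alpha_l)y_l$. Therefore

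$$K\ge1+2\gamma^m(1-1/m).\tag{10}$$

If the Corollary held with constant $K$, then (4) would hold for $B=[G,\Lambda]$ with that constant. So (10) applies to the Corollary as well. As $\gamma\to1$, the bounds (8) and (10) both tend to $3-2/m$, and we obtain the following.

**Theorem 3.** *In the inclusion of Theorem 1, in Theorem 2 for $p=1$ and $p=\infty$, and in the Corollary, no constant smaller than 3 is valid. This holds already for cycles, with arbitrary positive row scalings and arbitrary ordinary matrices on the same rows.*

## 3. THE COST OF SUPERPOSITION

Adler and Cosares superpose optimal unit flows in order to get a feasible flow. The result can be arbitrarily expensive. Join two nodes to the root by edges of cost 1, and to each other by an edge of cost $\varepsilon$. For $b=(1,-1)$, superposition pays 2 where $\varepsilon$ suffices.

In **N$_p$**, better unit flows are available. A choice of solutions $x^i$ of $Ax=e_i$ is a right inverse $R=[x^1,\dots,x^m]$ of $A$. The worst ratio of $\|\sum_ib_ix^i\|_p$ to $\mathrm{opt}_p(A,b)$ is $\|RA\|_p$.

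### 3.1. Two Nonzero Elements per Column

**Lemma 5.** *Let $A$ be any matrix of full row rank. Suppose that (5) holds for $p=1$ with constant $K$, an ordinary $B$ and an invertible $D$, not necessarily diagonal. Then $A$ has a right inverse $R$ with $\|RA\|_1\le K\rho(2m)$.*

**Proof.** We first remove the signs by the usual doubling of the nodes (see Hochbaum et al. 1993). From each column of $B$ with two elements of the same sign, select one element. Let $B''$ contain the negatives of the selected elements and let $B'$ contain all other elements. Then $B=B'-B''$, and

$$\tilde B=\begin{pmatrix}B'&B''\\B''&B'\end{pmatrix}$$

is an ordinary network matrix with $\tilde B(x,-x)=(Bx,-Bx)$.

Take $\tilde R$ from Proposition 3. By (5), $B$ has full row rank, so every $(d,-d)$ is in the range of $\tilde B$. Put $R_Bd=(x'-x'')/2$, where $(x',x'')=\tilde R(d,-d)$. Then $BR_B=I$ and $\|R_BB\|_1\le\rho(2m)$.

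Applying (5) to single columns gives $DA=BJ$ and $B=DAH$, with $\|J\|_1\le1$ and $\|H\|_1\le K$. Let $R=HR_BD$. Then $AR=I$ and $RA=H(R_BB)J$. ∎

For two-sparse $A$ and $p=1$, Theorem 2 and Lemma 5 give the ratio $\kappa=3\rho(2m)$. We pass to $p>1$ by a minimax argument like the one Englert and Räcke (2009) use for graphs. For a right inverse $R$, and for $\pi,\nu$ in the unit simplex of $\mathbb R^n$, let

$$\phi(R;\pi,\nu)=\sum_{k,l}|(RA)_{kl}|\,\pi_k^{1/q}\nu_l^{1/p},$$

with $\nu_l^0=1$. This function is convex in $R$ and concave in $(\pi,\nu)$. Its maximum over $(\pi,\nu)$ is at least $\|RA\|_p$.

Fix $\pi$, $\nu$ and $\eta>0$. Put $\omega_k=\pi_k^{1/q}+\eta$ and $C=\operatorname{diag}(\omega)$. The case $p=1$ gives a right inverse $R'$ of the two-sparse matrix $AC^{-1}$ with ratio at most $\kappa$. Then $R=C^{-1}R'$ is a right inverse of $A$, and $\sum_k\omega_k|(RA)_{kl}|\le\kappa\omega_l$ for every $l$. By Hölder's inequality, $\phi(R;\pi,\nu)\le\kappa(1+n\eta)$.

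Let $\eta\to0$ and apply the minimax theorem to get $\inf_R\|RA\|_p\le\kappa$. The infimum is attained because the linear map $R\mapsto RA$ is injective. We have shown:

**Theorem 4.** *Let $A$ be two-sparse with full row rank, and let $1\le p\le\infty$. There are vectors $x^i$, unrestricted in sign, with $Ax^i=e_i$ and*

$$\Big\|\sum_ib_ix^i\Big\|_p\le3\rho(2m)\,\mathrm{opt}_p(A,b)=O(\log m)\,\mathrm{opt}_p(A,b)\qquad\text{for all }b.$$

### 3.2. Three Nonzero Elements per Column

The other structure used by Adler and Cosares is the pre-Leontief property, that each column has at most one positive element. It is no substitute for sparsity here. We adapt the Hadamard construction of Sobczyk (1941).

Let $N=2^h$ with $h\ge1$, and let $F$ be the symmetric orthogonal Walsh–Hadamard matrix of order $N$. The fast transform computes $F$ in $h$ layers of gates $y_l=(y_i\pm y_j)/\sqrt2$, using $m=N(h+1)$ variables. Define $A_M$ so that $A_M^Ty$ lists the $N$ inputs, the $N$ outputs, and $M$ times the error in each gate equation. This matrix has full row rank. Each gate column has three nonzero elements, not all of one sign. Negating columns where necessary makes $A_M$ pre-Leontief.

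Suppose that, for arbitrarily large $M$, there is a right inverse with $\|R_MA_M\|_p\le\kappa$. Then $A_M^TR_M^T$ is a projection onto the range of $A_M^T$, with $q$-norm at most $\kappa$. Let $\Pi$ be a limit point, as $M\to\infty$, of its $2N\times2N$ block on the inputs and outputs.

Let $V=\{(v,Fv):v\in\mathbb R^N\}$. The vectors $(v,Fv,0)$ are in the range of $A_M^T$, so $\Pi$ fixes $V$ pointwise. Any bounded vector in that range has gate errors $O(1/M)$, so $\Pi$ maps into $V$. Thus $\Pi$ is a projection onto $V$ with $\|\Pi\|_q\le\kappa$.

The matrix $T=\left(\begin{smallmatrix}0&F\\F&0\end{smallmatrix}\right)$ also fixes $V$ pointwise, so $\operatorname{tr}(\Pi T)=\operatorname{tr}(T\Pi)=N$. Each row and each column of $T$ has $N$ nonzero elements, all of magnitude $N^{-1/2}$. Bounding the diagonal elements of $\Pi T$ and of $T\Pi$ gives

$$N\le2N\kappa N^{1/q-1/2}\qquad\text{and}\qquad N\le2N\kappa N^{1/p-1/2}.$$

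Hence $\kappa\ge\frac12N^{|1/2-1/p|}$. Taking $M$ large, and using Lemma 5 for the last assertion, we get the following.

**Theorem 5.** *For each $p$ and each $m=N(\log_2N+1)$, with $N\ge2$ a power of two, there is a pre-Leontief matrix $A$ of full row rank $m$, with at most three nonzero elements per column, all of whose right inverses satisfy*

$$\|RA\|_p\ge\tfrac13N^{|1/2-1/p|}.$$

*For $p=1$, these matrices require a constant $\Omega(\sqrt m/\log^{3/2}m)$ in (5), even if $D$ may be any invertible matrix.*

## 4. REMARKS

Boundedness cannot be dropped from Theorem 1. Let $Y$ be the cone $y_1\le2y_2$, $y_2\le2y_1$. A polyhedron between $Y$ and $v+KY$ has $Y$ as its recession cone. Both extreme rays of $Y$ lie in the open positive quadrant, where a scaled ordinary system has only one boundary direction available.

The best constant in Theorem 2 is 3 for $p=1$ and $p=\infty$, and it is 1 for $p=2$ by the theorem of Boman et al. We have not determined it for other $p$. We also do not know whether a non-diagonal $D$ can lower the worst-case constant.

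The scaling for $p=1$ comes from a combinatorial algorithm, whereas the prices in the Corollary come from the ellipsoid method. It would be interesting to find those prices by a sequence of ordinary minimum cut computations.

## REFERENCES

ADLER, I., AND S. COSARES. 1991. A Strongly Polynomial Algorithm for a Special Class of Linear Programs. *Opns. Res.* **39**, 955–960.

BOMAN, E. G., D. CHEN, O. PAREKH AND S. TOLEDO. 2005. On Factor Width and Symmetric H-Matrices. *Linear Alg. Its Appl.* **405**, 239–248.

BRASCO, L., AND G. FRANZINA. 2014. Convexity Properties of Dirichlet Integrals and Picone-Type Inequalities. *Kodai Math. J.* **37**, 769–799.

CHARNES, A., AND W. M. RAIKE. 1966. One-Pass Algorithms for Some Generalized Network Problems. *Opns. Res.* **14**, 914–924.

DADUSH, D., Z. K. KOH, B. NATURA, N. OLVER AND L. A. VÉGH. 2024. A Strongly Polynomial Algorithm for Linear Programs With at Most Two Nonzero Entries per Row or Column. *Proc. 56th ACM Symposium on Theory of Computing.*

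DAITCH, S. I., AND D. A. SPIELMAN. 2008. Faster Approximate Lossy Generalized Flow via Interior Point Algorithms. *Proc. 40th ACM Symposium on Theory of Computing.* arXiv:0803.0988.

ENGLERT, M., AND H. RÄCKE. 2009. Oblivious Routing for the $L_p$-Norm. *Proc. 50th IEEE Symposium on Foundations of Computer Science.*

FAKCHAROENPHOL, J., S. RAO AND K. TALWAR. 2004. A Tight Bound on Approximating Arbitrary Metrics by Tree Metrics. *J. Comput. Syst. Sci.* **69**, 485–497.

FRANK, R. L., AND R. SEIRINGER. 2008. Non-Linear Ground State Representations and Sharp Hardy Inequalities. *J. Funct. Anal.* **255**, 3407–3430.

GALE, D. 1957. A Theorem on Flows in Networks. *Pacific J. Math.* **7**, 1073–1082.

GLOVER, F., AND D. KLINGMAN. 1973. On the Equivalence of Some Generalized Network Problems to Pure Network Problems. *Math. Prog.* **4**, 269–278.

GOLDBERG, A. V., S. A. PLOTKIN AND É. TARDOS. 1991. Combinatorial Algorithms for the Generalized Circulation Problem. *Math. Opns. Res.* **16**, 351–381.

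GRÖTSCHEL, M., L. LOVÁSZ AND A. SCHRIJVER. 1988. *Geometric Algorithms and Combinatorial Optimization.* Springer, Berlin.

HOCHBAUM, D. S., N. MEGIDDO, J. NAOR AND A. TAMIR. 1993. Tight Bounds and 2-Approximation Algorithms for Integer Programs With Two Variables per Inequality. *Math. Prog.* **62**, 69–83.

JIANG, S., M. KAPRALOV, L. LI AND A. SIDFORD. 2025. Generalized Flow in Nearly-Linear Time on Moderately Dense Graphs. arXiv:2510.17740.

MEGIDDO, N. 1983. Towards a Genuinely Polynomial Algorithm for Linear Programming. *SIAM J. Comput.* **12**, 347–353.

MINÉ, A. 2006. The Octagon Abstract Domain. *Higher-Order Symb. Comput.* **19**, 31–100.

MUROTA, K. 2003. *Discrete Convex Analysis.* SIAM, Philadelphia.

SIMON, A., A. KING AND J. M. HOWE. 2010. The Two Variable Per Inequality Abstract Domain. *Higher-Order Symb. Comput.* **23**, 87–143.

SION, M. 1958. On General Minimax Theorems. *Pacific J. Math.* **8**, 171–176.

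SOBCZYK, A. 1941. Projections in Minkowski and Banach Spaces. *Duke Math. J.* **8**, 78–106.

VÉGH, L. A. 2017. A Strongly Polynomial Algorithm for Generalized Flow Maximization. *Math. Opns. Res.* **42**, 179–211.
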